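# Policy evaluation under drifting hidden dynamics: minimax rates from one trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax exponent for estimating the time-averaged reward of a target policy from one length-$T$ trajectory of a partially observed Markov decision process whose dynamics change over time. The latent state takes $d$ values. The known behavior and target policies depend on the current observation, rewards and action likelihood ratios are bounded, and both policy-induced kernels contract in total variation. The kernels and mean rewards may drift in any way whose $p$-variation is at most a fixed constant.

At fixed mixing and overlap parameters, and for $2\le d=o(\log T)$, the minimax mean-squared error is $T^{-\gamma+o(1)}$ with
$$\gamma=\min\{1,\ \beta+4(1-\beta)/p\}.$$
Here $\beta<1$ is the Hu–Wager exponent for unrestricted latent cardinality. Drift therefore costs no power of $T$ exactly when $p\le4$. For fixed $d$ and $p<2$, the risk is exactly of order $T^{-1}$, even under adaptive logging. With unrestricted drift, two latent states already force the exponent $\beta$. No rank or observability condition is needed, and a linear program attains the optimal exponent.

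## 1 Introduction

This paper determines how drift affects policy evaluation in a partially observed system with few latent states. The data are one trajectory of observations, randomized actions, and rewards. The law of the system may differ at every epoch, and neither the times nor the form of its changes are known. The estimand is the expected average reward that a target policy would have earned over the same $T$ epochs.

Two results frame the question. Let $t_0$ be the mixing scale and $\zeta$ the logarithm of the action likelihood-ratio bound. With unrestricted latent cardinality, Hu and Wager [2023] obtain the minimax mean-squared error $T^{-\beta}$, where
$$\beta=\frac{2}{2+t_0\zeta}.$$
CausalSmith [2026] obtains $T^{-1}$ when the observed and hidden states are binary. That improvement uses a single linear recurrence, valid for the whole trajectory, to extrapolate from short action histories. In mobile health and online experimentation, however, users and environments change during a study. There is then no single recurrence.

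Fitting a recurrence in each time block does not settle the matter. For Lipschitz drift, the usual bias–variance calculation gives only $T^{-2/3}$. Standard bias corrections are unavailable, because the value is not a differentiable function of the short-history moments at reduced-rank models.

We measure drift by its $p$-variation, with a fixed budget. The case $p=1$ is bounded total variation. For general $p$, the class contains drift that is $1/p$-Hölder in rescaled time, and it allows abrupt changes. Under the overlap and contraction conditions of Section 3, the minimax risk for each fixed $d\ge2$ is as follows.

| Drift | Minimax mean-squared error |
|---|---|
| $1\le p<2$ | order $T^{-1}$ |
| $2\le p\le4$ | $T^{-1+o(1)}$ |
| $4<p<\infty$ | $T^{-\beta-4(1-\beta)/p+o(1)}$ |
| unrestricted | between orders $T^{-\beta}/(\log T)^2$ and $T^{-\beta}$ |

The two earlier exponents are thus the ends of one curve. The exponents remain valid for $d=o(\log T)$, and the lower bounds already hold with binary observations, hidden states, and actions.

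The upper bound has three ingredients. First, we fit a time-varying polynomial filter whose cumulative residuals are small. This controls the error in the average value without estimating the local dynamics. Second, powers of characteristic polynomials let a filter with few jumps cancel the transients of a rough path of matrices. Third, drift within a weighting window contributes only at second order after summation over time. A periodic two-state construction shows that this second-order contribution is unavoidable, which places the threshold at $p=4$.

Section 2 reviews earlier work. Sections 3 and 4 give the model and results, and Sections 5 and 6 discuss their meaning and limits. The appendices contain all proofs.

## 2 Related work

The closest results are those of Hu and Wager [2023] and CausalSmith [2026], both for time-homogeneous dynamics. From the first we use partial-history importance weighting and the device of an action that resets the latent state. From the second we use the Cayley–Hamilton recurrence for weighted reward moments and the comparison of two fits through a product of polynomials. For $p\le4$ we obtain the exponent of the second paper without time-homogeneity. For every finite $p$ we improve on the exponent of the first when the latent cardinality is small.

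Several papers allow nonstationarity. Hu and Wager [2022] study switchback designs under time-varying Markov dynamics, where the experimenter can hold an action fixed for long periods. Johari, Peng and Xing [2025] bound the bias and variance of truncated estimators for nonstationary Markovian experiments. Bian et al. [2025] impose a factor structure on variation across time and individuals. Zhang and Jiang [2025] allow stage-dependent partially observed dynamics, using independent episodes together with coverage and revealing conditions. Jajoo [2026] and Luo et al. [2026] prove hardness results in that episodic setting. Here each epoch is seen once, and the observations may reveal nothing about the latent state.

The nearest time-series result is Mies [2023]. He measures nonstationarity by $p$-variation and obtains root-$T$ estimators of integrated smooth functions of local moments for $p<4$. A threshold at smoothness $1/4$ is also classical for quadratic functionals [Bickel and Ritov, 1988]. These results need a smooth functional. Integrals of merely Lipschitz functions can have nonparametric rates at every smoothness level [Lepski, Nemirovski and Spokoiny, 1999]. Our functional is nonsmooth, and we rely instead on regularity of the latent dynamics.

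The estimator builds on the convex fitting of filters to signals that satisfy an unknown recurrence [Juditsky and Nemirovski, 2009; Ostrovsky et al., 2016]. Commuting a fitted filter with an oracle filter is an idea from that literature. Testing residuals against a function class also appears in minimax estimation of functionals of weakly identified functions [Bennett et al., 2022]. The summation inequality that we use is due to Young [1936].

## 3 Setup and assumptions

The symbol $|\cdot|$ denotes the $\ell^1$ norm of a row vector, the maximum norm of a column vector, the largest absolute row sum of a matrix, and the sum of absolute coefficients of a polynomial. For a finite sequence $f=(f_t)$ and $1\le p<\infty$, put
$$[f]_p=\max_{\tau_0<\dots<\tau_j}\Big(\sum_{i=1}^j|f_{\tau_i}-f_{\tau_{i-1}}|^p\Big)^{1/p},\qquad \|f\|_{(p)}=\max_t|f_t|+[f]_p .$$
Shifting or restricting a sequence does not increase these quantities. For pointwise products,
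$$[f^1\cdots f^j]_p\le\sum_i[f^i]_p\prod_{i'\ne i}\max_t|f^{i'}_t|,\qquad \|fg\|_{(p)}\le\|f\|_{(p)}\|g\|_{(p)}.\tag{1}$$

Fix $t_0,\zeta,V>0$, and set $\alpha=e^{-1/t_0}$ and $L=e^\zeta$. Positive constants $c,C,T_0$ depend only on $(t_0,\zeta,p,V)$. Constants written $C_d$ may also depend on $d$.

At epoch $t=1,\dots,T$ there is a latent state $S_t\in\{1,\dots,d\}$. The statistician sees an observation $X_t$ in an arbitrary measurable space, an action $A_t$ in a finite set, and a reward $Y_t\in[0,1]$. Let $\mathcal F_t$ be generated by $S_t$ and all variables from earlier epochs. The law of $S_1$ is arbitrary.

**Assumption 1 (Time-varying law).** Given $\mathcal F_t$, the observation has law $E_t(\cdot\mid S_t)$. Given $(\mathcal F_t,X_t,A_t)$, the pair $(Y_t,S_{t+1})$ has law $K_t(\cdot\mid S_t,X_t,A_t)$. The kernels $E_t,K_t$ are deterministic and unknown.

This includes models in which $X_t$ is one coordinate of $S_t$. In particular, it includes the binary model of CausalSmith [2026], with $d=4$.

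**Assumption 2 (Sequential assignment).** Given $(\mathcal F_t,X_t)$, the action has a known law $b(\cdot\mid X_t)$.

**Assumption 3 (Action overlap).** The known target policy satisfies $e(a\mid x)\le Lb(a\mid x)$ for all $a,x$.

Averaging over the observation and action gives a latent transition matrix $P_t$ under $e$ and a matrix $Q_t$ under $b$. Let $r_t\in[0,1]^d$ be the column of conditional mean rewards under $e$, and put $\tilde r_t=r_t-r_t(1)\mathbf 1$. Call a row vector *balanced* if its entries sum to zero.

**Assumption 4 (Target contraction).** $|wP_t|\le\alpha|w|$ for every balanced $w$ and every $t$.

**Assumption 5 (Behavior contraction).** $|wQ_t|\le\alpha|w|$ for every balanced $w$ and every $t$.

These are the usual one-step total-variation contraction conditions. The last assumption replaces time-homogeneity.

**Assumption 6 (Drift budget).** Each of $[P]_p$, $[Q]_p$ and $[\tilde r]_p$ is at most $V$. For $p=\infty$, no restriction is imposed.

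Only reward contrasts enter this condition. Time effects common to all latent states may be arbitrarily rough.

**Definition 1 (Experiment classes).** The class $\mathcal M_T(d,p,V)$ consists of the experiments satisfying Assumptions 1–6. In the larger *adaptive-logging class*, $b$ may be replaced by known rules $b_t$ that depend on the entire observed past and on $X_t$, subject to $e\le Lb_t$. All conditions on $Q_t$ are then dropped.

**Definition 2 (Target value).** Let $\mu_1$ be the law of $S_1$, and let $\mu_{t+1}=\mu_tP_t$. The target value is
$$\theta=\frac1T\sum_{t=1}^T\theta_t,\qquad \theta_t=\mu_tr_t .$$

Without drift, $\theta$ is within $1/\{(1-\alpha)T\}$ of the stationary target reward.

## 4 Main results

Write $\rho_t$ for the ratio of the target probability to the logging probability of the action $A_t$.

**Definition 3 (Weighted reward scores).** For $k\ge0$ and $t+k\le T$,
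$$Z_t(k)=Y_{t+k}\prod_{j=t}^{t+k}\rho_j .$$

A *filter* is a sequence of real polynomials $f_t(z)=\sum_kf_{t,k}z^k$. Filters are multiplied pointwise in $t$.

**Algorithm 1 (Drifting-filter estimator).** The inputs are a variation index $\sigma\ge1$, a base depth $\ell\ge0$, a degree $m\ge1$, and a radius $\Gamma\ge1$. Put $D=\ell+2m$ and $N=T-D$, and require $N\ge1$.

1. For a filter of degree at most $2m$, define
$$\mathcal Z(f)=\frac1T\sum_{t=1}^N\sum_kf_{t,k}Z_t(\ell+k).$$
2. Let $\mathcal Q$ be the set of filters $q$ of degree at most $m$ with $\|q\|_{(\sigma)}\le\Gamma$ and $q_t(1)=1$ for all $t\le N$.
3. Let $\hat q$ be the minimizer of least Euclidean norm over $\mathcal Q$ of
$$\mathcal C(q)=\max_{0\le j<m}\ \max_{\|\phi\|_{(\sigma)}\le1}\big|\mathcal Z\big(\phi\,z^j(z-1)q\big)\big|,$$
where $\phi$ ranges over real sequences.
4. Return $\hat\theta$, the projection of $\mathcal Z(\hat q)$ onto $[0,1]$.

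Step 3 is a convex program. When $\sigma=1$, dualizing the inner maximum gives a linear program with $O(mT)$ variables and constraints.

**Definition 4 (Minimax risk).** Let
$$R_T(d,p,V)=\inf_{\tilde\theta}\sup_{\mathcal M_T(d,p,V)}\mathbb E(\tilde\theta-\theta)^2 ,$$
where the estimator may use the observed trajectory, the policies, and the class parameters.

With $1/\infty=0$, define
$$\gamma(p)=\min\Big\{1,\ \beta+\frac{4(1-\beta)}p\Big\},\qquad \ell_*=\frac{(1-4/p)_+\log T}{\log(L/\alpha^2)},\qquad B=\Big(\frac{1+\alpha}{1-\alpha}\Big)^{d-1}.$$
Since $1-\beta=\log L/\log(L/\alpha^2)$, these satisfy
$$L^{\ell_*}/T=\alpha^{2\ell_*}T^{-4/\max(p,4)}=T^{-\gamma(p)}.\tag{2}$$

**Theorem 1 (Risk bound under drift).** Suppose that:

- (Drift index.) $1\le p<\infty$.
- (Length and cardinality.) $T\ge T_0$ and $2\le d\le\log T$.

Put $J=\lceil\sqrt{(\log T)/d}\,\rceil$, and run Algorithm 1 with
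$$\sigma=1,\qquad \ell=\lfloor\ell_*\rfloor,\qquad m=(d-1)J,\qquad \Gamma=B^J\{1+2(dBVT^{1/J})^p\}.$$
Then, for every experiment in $\mathcal M_T(d,p,V)$,
$$\mathbb E(\hat\theta-\theta)^2\le e^{C\sqrt{d\log T}}\,T^{-\gamma(p)}.$$

For $p<2$ the subpolynomial factor can be removed, and the logging policy may learn as the experiment proceeds.

**Theorem 2 (Parametric risk with adaptive logging).** Let $1\le p<2$, $d\ge2$ and $T\ge2d$. There is a radius $\Gamma$, depending only on $(\alpha,d,V)$, such that Algorithm 1 with $\sigma=p$, $\ell=0$ and $m=d-1$ satisfies
$$\mathbb E(\hat\theta-\theta)^2\le C_d/T$$
throughout the adaptive-logging class.

The converse uses two experiments that differ only in their rewards.

**Definition 5 (Periodic testing pair).** Fix an integer $n\ge1$ and $0<\delta\le1/4$, and put $\kappa=\delta\alpha^{n-1}$. Label the two latent states $\pm1$, take $S_1$ uniform, and let the observation be constant. Actions are binary, with $b(1)=1/L$ and $e(1)=1$. For $v\in\{0,1\}$, set
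$$\mathbb E[S_{t+1}\mid S_t,A_t]=\begin{cases}\alpha S_t,&A_t=1,\\ \delta\alpha^{\,t\bmod n},&A_t=0,\end{cases}$$
$$\Pr(Y_t=1\mid S_t,A_t)=\tfrac12\big[1+v\,\mathbf 1\{n\text{ divides }t\}\,\delta(\kappa-S_t)\big].$$
Rewards are binary and conditionally independent of the next state.

The reset means are timed so that any reset during a period produces the same mean state $\kappa$ at the end of that period. The experiments can be told apart only through periods in which the target action is used throughout. Adding unreachable copies of the two states embeds the pair in every class with $d\ge2$, and in the format with a binary observed coordinate and a binary hidden coordinate.

**Theorem 3 (Minimax rate under drift).** For $1\le p\le\infty$, $d\ge2$ and $T\ge T_0$,
$$R_T(d,p,V)\ge\begin{cases}c\,T^{-1},&p\le4,\\ c\,(\log T)^{-2}\,T^{-\gamma(p)},&p>4.\end{cases}$$
For finite $p$, this bound also holds on the subclass in which each of $P,Q,\tilde r$ changes by at most $V(|t-t'|/T)^{1/p}$ between any epochs $t,t'$. Moreover:

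1. For fixed $d$ and $p<2$, $R_T\asymp T^{-1}$.
2. For finite $p$ and $2\le d=o(\log T)$, $R_T=T^{-\gamma(p)+o(1)}$.
3. For $p=\infty$ and every $d\ge2$, $c(\log T)^{-2}T^{-\beta}\le R_T\le CT^{-\beta}$.

A second natural estimand freezes the dynamics at each epoch. Let $\pi_t$ be the stationary law of $P_t$, and put $\bar\theta=T^{-1}\sum_t\pi_tr_t$.

**Proposition 1 (Average stationary value).** For fixed $d\ge2$, the minimax mean-squared error for $\bar\theta$ over $\mathcal M_T(d,p,V)$ is of order $T^{-1}$ when $p<2$. It is $T^{-1+o(1)}$ when $2\le p\le4$, and of order $T^{-4/p}$ when $4<p\le\infty$.

## 5 Discussion

Two states already show why smooth-functional theory does not apply. Without drift, the score means have the form $m_k=\vartheta+a\lambda^k$, with limit
$$\vartheta=m_0+\frac{(m_1-m_0)^2}{2m_1-m_0-m_2}.$$
This function is not differentiable where $a=0$, and $\lambda$ cannot be estimated uniformly near that set. Algorithm 1 does not need to estimate $\lambda$. Its bias is a weighted sum of residuals, and the unknown weights inherit the regularity of the latent matrices. The criterion $\mathcal C$ controls all such sums at once.

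The threshold has a different source. The budget permits oscillations of size $\delta\asymp T^{-1/p}$ at every epoch. Suppose the state distribution and the reward contrast both oscillate at frequency $\omega$. Each oscillation averages out, but their product leaves a term of order $\delta^2\alpha^k\cos(\omega k)$ in the averaged scores. Drift can thus imitate additional latent modes of amplitude $\delta^2$. These are below sampling noise when $\delta^2\lesssim T^{-1/2}$, that is, when $p\le4$. Above the threshold they must be suppressed by longer weighting windows, at the bias–variance tradeoff described by $\beta$.

Below the threshold, the optimal exponent can be attained without knowing the class parameters.

**Proposition 2 (Parameter-free tuning).** Run Algorithm 1 with $\sigma=1$, $\ell=0$, $m=\lceil(\log T)^{2/3}\rceil$ and $\Gamma=e^m$. For every fixed $(d,t_0,\zeta,V)$ and every $p\le4$, its maximal risk over $\mathcal M_T(d,p,V)$ is $T^{-1+o(1)}$.

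## 6 Limitations and future work

For $2\le p<\infty$, the upper and lower bounds for $\theta$ differ by a subpolynomial factor. In particular, we do not know whether the risk is exactly of order $T^{-1}$ for $2\le p\le4$. The budget $V$ is fixed, and our bounds are not designed to be sharp when it grows polynomially with $T$.

The target policy is fixed and depends only on the current observation. Adaptive logging is covered only for $p<2$. The second-order cancellation used for larger $p$ needs regularity of the logged state distribution, which an adaptive policy can destroy. Adaptation to an unknown $p>4$ and limit distributions are not treated. The constants grow quickly with the mixing scale and the number of states, so the results describe rates and do not establish practical sample sizes.

# Appendices

## A Supporting lemmas and verification scope

### A.1 Variation inequalities

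Write $H_n(x)=\sum_{i=1}^ni^{-x}$. For $x>0$ we have $H_n(x)\le(1+\log n)\,n^{(1-x)_+}$.

**Lemma 1 (Young's inequality for finite sums).** Let $f_0,\dots,f_n$ lie in a normed space, and let $G_1,\dots,G_n$ be linear functionals on it. For finite $p,p'\ge1$,
$$\Big|\sum_{t=1}^nG_t(f_t-f_{t-1})\Big|\le H_n(1/p+1/p')\,\|G\|_{(p)}[f]_{p'} .$$

*Proof.* To a partition $0=\tau_0<\dots<\tau_j=n$, associate the sum $\sum_iG_{\tau_i}(f_{\tau_i}-f_{\tau_{i-1}})$. Deleting an interior point $\tau_i$ changes this sum by at most
$$|G_{\tau_{i+1}}-G_{\tau_i}|\,|f_{\tau_i}-f_{\tau_{i-1}}|.$$
By the arithmetic–geometric mean inequality, the geometric mean of these $j-1$ products is at most $(j-1)^{-1/p-1/p'}[G]_p[f]_{p'}$.

Start from the full partition and repeatedly delete a point with the smallest product. The total change is at most $H_n(1/p+1/p')[G]_p[f]_{p'}$. The remaining sum is $G_n(f_n-f_0)$, whose absolute value is at most $\max_t|G_t|\,[f]_{p'}$. ∎

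Let $\nu_t$ denote the law of $S_t$ in the logged experiment.

**Lemma 2 (Regularity of state distributions).** In $\mathcal M_T(d,p,V)$ with $p<\infty$, both $[\mu]_p$ and $[\nu]_p$, taken over $1\le t\le T+1$, are at most $(2+V)/(1-\alpha)$.

*Proof.* We have
$$\mu_{t+1}-\mu_{t'+1}=(\mu_t-\mu_{t'})P_t+\mu_{t'}(P_t-P_{t'}).$$
By Minkowski's inequality, the $p$-variation of $(\mu_t)_{t\ge2}$ is at most $\alpha[\mu]_p+V$. Including the first term adds at most $|\mu_2-\mu_1|\le2$. Hence $[\mu]_p\le2+V+\alpha[\mu]_p$. The argument for $\nu$ uses $Q_t$ in place of $P_t$. ∎

### A.2 Annihilating filters

Call a filter $q$ an *$\eta$-annihilator* if, for every $t$ and every balanced $w$,
$$q_t(1)=1\qquad\text{and}\qquad|wq_t(P_t)|\le\eta|w|.$$

**Lemma 3 (Exact and piecewise constant annihilators).** Suppose Assumption 4 holds and $[P]_p\le V$, with $p<\infty$.

(a) There is a $0$-annihilator $u$ of degree $d-1$ such that $\|u\|_{(p)}$ is bounded in terms of $(\alpha,d,V)$.

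(b) For every integer $J\ge1$, there is a $T^{-1}$-annihilator $q^*$ of degree $(d-1)J$ with
$$\|q^*\|_{(1)}\le B^J\{1+2(dBVT^{1/J})^p\}.$$

*Proof.* (a) The balanced vectors form a $(d-1)$-dimensional space preserved by $P_t$. The restriction of $P_t$ to this space has characteristic polynomial
$$\chi_t(z)=\det(zI-P_t)/(z-1).$$
By contraction, its roots have modulus at most $\alpha$. Thus $|\chi_t|\le(1+\alpha)^{d-1}$ and $|\chi_t(1)|\ge(1-\alpha)^{d-1}$.

Put $u_t=\chi_t/\chi_t(1)$. Then $|u_t|\le B$, and Cayley–Hamilton gives $wu_t(P_t)=0$ for balanced $w$. The coefficients of $\chi_t$ are polynomials in the entries of $P_t$, and $\chi_t(1)$ is bounded away from zero. Hence $|u_t-u_{t'}|$ is at most $|P_t-P_{t'}|$ times a constant depending on $(\alpha,d)$. This proves (a).

(b) Put $h=T^{-1/J}/(dB)$. Partition time greedily, starting a new interval whenever $P_t$ differs by more than $h$ from its value at the start of the current interval. This creates at most $(V/h)^p$ intervals after the first. Let $\tau(t)$ be the start of the interval containing $t$, and set
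$$q_t^*=u_{\tau(t)}^J .$$
Since $|q^*_t|\le B^J$, the stated norm bound follows.

Stochastic matrices satisfy $|P^k-P'^k|\le k|P-P'|$. Therefore, for balanced $w$ and $\tau=\tau(t)$,
$$|wu_\tau(P_t)|=\big|w\{u_\tau(P_t)-u_\tau(P_\tau)\}\big|\le dBh|w|=T^{-1/J}|w|.$$
The vector $wu_\tau(P_t)$ is again balanced. Applying this inequality $J$ times proves (b). ∎

### A.3 A deterministic error bound

For balanced vectors $w_t$ with $|w_t|\le2$, possibly random, define
$$\xi_t(k)=Z_t(k)-\theta_t-w_tP_t^kr_t,\qquad
\varepsilon=\frac1T\sum_{k=\ell}^{D}\ \max_{\|\phi\|_{(\sigma)}\le1}\Big|\sum_{t=1}^N\phi_t\xi_t(k)\Big|.\tag{3}$$

**Lemma 4 (Oracle inequality).** If $\mathcal Q$ contains an $\eta$-annihilator $q^*$, then for every such choice of $(w_t)$,
$$|\hat\theta-\theta|\le(2m+1)\,\Gamma(\Gamma\varepsilon+2\eta)+D/T .$$

*Proof.* Let $f$ be a filter of degree at most $m$. Substituting (3) into the definition of $\mathcal Z$ gives
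$$\mathcal Z(fq^*)=\frac1T\sum_{t=1}^N\Big\{f_t(1)\theta_t+w_tq_t^*(P_t)f_t(P_t)P_t^\ell r_t+\sum_k(fq^*)_{t,k}\,\xi_t(\ell+k)\Big\}.$$
The middle term in braces has absolute value at most $2\eta|f_t|$. By (1), every coefficient sequence of $fq^*$ has norm at most $\Gamma\|f\|_{(\sigma)}$. Hence, simultaneously for all $f$,
$$\Big|\mathcal Z(fq^*)-\frac1T\sum_{t=1}^Nf_t(1)\theta_t\Big|\le\|f\|_{(\sigma)}(\Gamma\varepsilon+2\eta).\tag{4}$$

First take $f=\phi z^j(z-1)$, which vanishes at $z=1$. This gives
$$\mathcal C(\hat q)\le\mathcal C(q^*)\le2(\Gamma\varepsilon+2\eta).$$
Next take $f=\hat q$. This gives
$$|\mathcal Z(\hat qq^*)-\theta|\le\Gamma(\Gamma\varepsilon+2\eta)+D/T .$$

Finally, since $q^*_t(1)=1$,
$$q_t^*(z)-1=\sum_{j<m}a_{t,j}z^j(z-1),\qquad a_{t,j}=\sum_{k>j}q^*_{t,k}.$$
Each sequence $a_{\cdot,j}$ has norm at most $\Gamma$. Therefore
$$|\mathcal Z(\hat qq^*)-\mathcal Z(\hat q)|\le m\Gamma\,\mathcal C(\hat q).$$
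Combining the three bounds proves the claim, because projection onto $[0,1]$ cannot increase the error. ∎

### A.4 Intervention moments and drift within a window

Put $g_t(k)=P_t\cdots P_{t+k-1}r_{t+k}$. Its entries lie in $[0,1]$, and $\mu_tg_t(k)=\theta_{t+k}$.

**Lemma 5 (Score moments).** In the adaptive-logging class,
$$\mathbb E[Z_t(k)\mid\mathcal F_t]=g_t(k)(S_t).$$
In $\mathcal M_T(d,p,V)$, for every $1\le p\le\infty$ and every interval $I\subseteq\{1,\dots,T-k\}$,
$$\operatorname{Var}\Big(\sum_{t\in I}Z_t(k)\Big)\le CL^k|I|.$$

*Proof.* Sequential assignment and overlap give
$$\mathbb E[\rho_tY_t\mid\mathcal F_t]=r_t(S_t),\qquad \mathbb E[\rho_tf(S_{t+1})\mid\mathcal F_t]=(P_tf)(S_t).$$
Backward iteration proves the identity. It also shows that every product of consecutive ratios has mean one.

For $0\le h\le k$, the scores $Z_t(k)$ and $Z_{t+h}(k)$ share $k+1-h$ ratios. The scores are nonnegative and $\rho_j^2\le L\rho_j$, so their covariance is at most
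$$\mathbb E[Z_t(k)Z_{t+h}(k)]\le L^{k+1-h}.$$

For $h>k$, the first score is $\mathcal F_{t+k+1}$-measurable. The conditional mean of the second is
$$\big(Q_{t+k+1}\cdots Q_{t+h-1}\,g_{t+h}(k)\big)(S_{t+k+1}).$$
This function has oscillation at most $\alpha^{h-k-1}$. Since $\mathbb E|Z_t(k)|\le1$, the covariance is at most $\alpha^{h-k-1}$. Summing the two geometric series proves the variance bound. ∎

Bounding the effect of drift term by term would give an average error of order $T^{-1/p}$. For $p\ge2$, the next lemma improves this to $T^{-2/p}$, up to a logarithm. It also retains the contraction factor $\alpha^k$.

**Lemma 6 (Second-order effect of drift).** In $\mathcal M_T(d,p,V)$ with $p<\infty$, let $w_t=\nu_t-\mu_t$. For all $\tau\le T-k$,
$$\Big|\sum_{t=1}^\tau w_t\{g_t(k)-P_t^kr_t\}\Big|\le C(k+1)^3\alpha^kH_T(2/p).$$

*Proof.* Since $w_t$ is balanced, we may replace $r$ by $\tilde r$. We may also regard each $P_t$ as an operator on balanced vectors. These operators have norm at most $\alpha$ and $p$-variation at most $V$.

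Transform
$$w_tP_tP_{t+1}\cdots P_{t+k-1}\tilde r_{t+k}\qquad\text{into}\qquad w_tP_t\cdots P_t\tilde r_t$$
by lowering one time index by one at each step. Use the same sequence of steps for every $t$. There are $k(k+1)/2$ steps.

The change at a given step has the form $G_t(f_{t+j}-f_{t+j-1})$. Here $j$ is fixed, $f$ is either $P$ or $\tilde r$, and $G_t$ is the linear functional formed by the other $k+1$ factors. Each of those factors is a fixed time shift of $w$, $P$ or $\tilde r$, and at least $k-1$ are shifts of $P$. By (1) and Lemma 2,
$$\|G\|_{(p)}\le C(k+1)\alpha^{k-2}.$$
Lemma 1 with $p'=p$ bounds the sum of this change over $t\le\tau$ by $C(k+1)\alpha^kH_T(2/p)$. Summing over the steps proves the claim. ∎

**Lemma 7 (Size of the score error).** Let $T\ge2$.

(a) In $\mathcal M_T(d,p,V)$ with $p<\infty$, take $\sigma=1$ and $w_t=\nu_t-\mu_t$. Then
$$(\mathbb E\varepsilon^2)^{1/2}\le C(D+1)^4(\log T)\big\{L^{D/2}T^{-1/2}+\alpha^\ell T^{-2/p}\big\}.$$

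(b) In the adaptive-logging class with $p<2$, take $\sigma=p$, $\ell=0$ and $m=d-1$. Let $w_t$ be the point mass at $S_t$ minus $\mu_t$. Then $\mathbb E\varepsilon^2\le C_d/T$.

*Proof.* In both cases, Lemma 5 gives
$$\xi_t(k)=U_t+(\theta_{t+k}-\theta_t)+w_t\{g_t(k)-P_t^kr_t\}.\tag{5}$$
Here $U_t=Z_t(k)-\mathbb EZ_t(k)$ in (a), and $U_t=Z_t(k)-\mathbb E[Z_t(k)\mid\mathcal F_t]$ in (b). Write $U(I)=\sum_{t\in I}U_t$. Let $\mathcal D_j$ be the family of dyadic intervals of length $2^j$ inside $\{1,\dots,N\}$.

For any real sequence $x$, summation by parts gives
$$\Big|\sum_{t\le N}\phi_tx_t\Big|\le\|\phi\|_{(1)}\max_{\tau\le N}\Big|\sum_{t\le\tau}x_t\Big|.\tag{6}$$
The partial sums of the second term in (5) telescope and have absolute value at most $k$.

(a) An initial interval is a disjoint union of dyadic intervals of distinct lengths. Hence
$$\max_\tau\Big|\sum_{t\le\tau}U_t\Big|\le\sum_j\Big(\sum_{I\in\mathcal D_j}U(I)^2\Big)^{1/2}.$$
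By Lemma 5, the right side has $L^2$ norm at most $C(\log T)(L^kT)^{1/2}$. By Lemma 6, the partial sums of the third term in (5) have absolute value at most
$$C(k+1)^3\alpha^k(\log T)\,T^{(1-2/p)_+}.$$
Apply (6), divide by $T$, and sum over $\ell\le k\le D$.

(b) Now $k\le2d-2$. Hölder's inequality gives $[f]_1\le T^{1-1/p}[f]_p\le\sqrt T\,[f]_p$ for every sequence of length at most $T$. Let $\|\phi\|_{(p)}\le1$. By (6), the second term of (5) contributes at most $k\sqrt T$ to $|\sum_t\phi_t\xi_t(k)|$.

The third term has absolute value at most
$$2\sum_{j<k}|P_{t+j}-P_t|+2|\tilde r_{t+k}-\tilde r_t|.$$
It therefore contributes at most $C_d([P]_1+[\tilde r]_1)\le C_d\sqrt T$.

For the first term, fix a finite $p'>2$ with $1/p+1/p'>1$. We have $|U_t|\le L^{k+1}$, and the $U_t$ are martingale differences along each residue class modulo $k+1$. Azuma's inequality therefore gives
$$\|U(I)\|_{L^{p'}}\le C_d|I|^{1/2}.$$

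Put $M_t=\sum_{i\le t}U_i$. Every interval is a disjoint union of dyadic intervals, with at most two of each length. Applying this to the intervals of a partition and using Minkowski's inequality yields
$$[M]_{p'}\le2\sum_j\Big(\sum_{I\in\mathcal D_j}|U(I)|^{p'}\Big)^{1/p'}.$$
Consequently,
$$\big\|[M]_{p'}\big\|_{L^{p'}}\le C_d\sum_{2^j\le T}(T2^{-j})^{1/p'}2^{j/2}\le C_d\sqrt T .$$
Since $1/p+1/p'>1$, Lemma 1 gives $|\sum_t\phi_tU_t|\le C[M]_{p'}$ uniformly over the unit ball. Divide by $T$ and sum over $k$. ∎

### A.5 The periodic testing pair

**Lemma 8 (Membership, separation and divergence).** Let $n\le T$. Both experiments in Definition 5 satisfy Assumptions 1–5. Each of $P,Q,\tilde r$ changes by at most $\delta$ between any two epochs, and all three are constant if $n=1$. The two values differ by at least $\delta^2\alpha^{n-1}/(4n)$. The observed laws satisfy
$$\operatorname{KL}(\mathbb P_1\Vert\mathbb P_0)\le\frac{9}{(1-\alpha)^2}\,T\delta^4(\alpha^2/L)^{n-1}.$$

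*Proof.*

*1. Membership.* The target matrix is constant, with contraction coefficient $\alpha$. The reset matrix has equal rows, so the behavior coefficient is $\alpha/L$. Action ratios are $0$ or $L$. The reset means lie in $[0,\delta]$, and the reward contrast is $0$ or $v\delta$. This gives the stated bounds on changes.

*2. Separation.* Under the target policy, $\mathbb ES_t=0$ at every epoch. The values therefore differ by
$$\frac{\lfloor T/n\rfloor}{T}\cdot\frac{\delta\kappa}{2}\ge\frac{\delta\kappa}{4n}.$$

*3. Conditional state means.* Under $v=1$, let $h_t$ be the mean of $S_t$ given the observed past. Call a multiple of $n$ a *read epoch*. Rewards at other epochs carry no information about the state.

Let $t$ be a read epoch, and suppose the last reset before $t$ occurred at $i\ge t-n$. No read epoch lies strictly between $i$ and $t$, so
$$h_t=\delta\alpha^{i-(t-n)}\alpha^{t-i-1}=\kappa .$$
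Hence $\Pr(h_t\ne\kappa)\le L^{-(n-1)}$, including at the first read epoch.

We claim that $|h_t|\le2\kappa/(1-\alpha)$ at every read epoch. At the first one, $h_t\in\{0,\kappa\}$. By Bayes' rule, observing a reward at a read epoch changes the conditional mean of $S_t$ by
$$-\frac{(2Y_t-1)\,\delta(1-h_t^2)}{1+(2Y_t-1)\,\delta(\kappa-h_t)}.$$
Its absolute value is at most $2\delta$, because $\delta\le1/4$. Thus either $h_{t+n}=\kappa$, or there is no intervening reset and
$$|h_{t+n}|\le\alpha^n(|h_t|+2\delta)\le\frac{2\kappa}{1-\alpha}\{\alpha^n+\alpha(1-\alpha)\}\le\frac{2\kappa}{1-\alpha}.$$
The claim follows by induction.

*4. Divergence.* Actions have the same conditional law in both experiments. Under $v=0$, all rewards are conditionally fair. Under $v=1$, the conditional success probability at a read epoch is $(1+x_t)/2$, where $x_t=\delta(\kappa-h_t)$. Step 3 gives
$$\mathbb Ex_t^2\le L^{-(n-1)}\Big(\frac{3\delta\kappa}{1-\alpha}\Big)^2 .$$
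The divergence of $\operatorname{Ber}((1+x)/2)$ from a fair coin is at most $x^2$. The chain rule for relative entropy completes the proof. ∎

**Verification scope.** The arguments use standard linear algebra and probability inequalities, including Cayley–Hamilton and the inequalities of Azuma and Pinsker. No policy-evaluation theorem from the cited papers is assumed. The proofs have not been machine-checked.

## B Proofs of the main results

*Proof of Theorem 1.* Put $\Lambda=\sqrt{d\log T}$. Since $d\le\log T$,
$$d\le\Lambda,\qquad dJ\le2\Lambda,\qquad(\log T)/J\le\Lambda .$$
It follows that $m\le2\Lambda$, $\log\Gamma\le C\Lambda$ and $D\le C\log T$. In particular, $N\ge1$ for $T\ge T_0$.

By Lemma 3(b), $\mathcal Q$ contains a $T^{-1}$-annihilator. Apply Lemmas 4 and 7(a). Fixed powers of $\Gamma$, $L^m$ and $\log T$ are at most $e^{C\Lambda}$, so
$$\mathbb E(\hat\theta-\theta)^2\le e^{C\Lambda}\big\{L^\ell/T+\alpha^{2\ell}T^{-4/p}\big\}.$$
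Since $\ell=\lfloor\ell_*\rfloor$, identity (2) bounds the expression in braces by $(1+\alpha^{-2})T^{-\gamma(p)}$. ∎

*Proof of Theorem 2.* Take for $\Gamma$ the bound in Lemma 3(a). Then $\mathcal Q$ contains a $0$-annihilator, and Lemma 4 gives
$$|\hat\theta-\theta|\le(2d-1)\Gamma^2\varepsilon+(2d-2)/T .$$
Lemma 7(b) completes the proof. ∎

*Proof of Theorem 3.* Use Definition 5 with
$$n=1+\lceil\ell_*\rceil,\qquad\delta=c_0T^{-1/\max(p,4)},\qquad c_0=\min\{V/2,\ (1-\alpha)/4\}.$$
For $T\ge T_0$ we have $n\le T$.

If $p\le4$, then $n=1$ and there is no drift. If $4<p<\infty$, every change between distinct epochs is at most
$$\delta\le V(|t-t'|/T)^{1/p}.$$
This is the stated Hölder condition, and it implies Assumption 6. If $p=\infty$, there is no drift condition to check.

By Lemma 8 and the definition of $\ell_*$, the divergence is at most $9c_0^4/(1-\alpha)^2\le1/2$. Pinsker's inequality then bounds the total-variation distance by $1/2$. Let $\theta^{(0)},\theta^{(1)}$ be the two values and let $\Delta$ be their difference. For any estimator,
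$$\max_v\mathbb E_v(\tilde\theta-\theta^{(v)})^2\ge\frac12\int\sum_v(\tilde\theta-\theta^{(v)})^2\,\min(d\mathbb P_0,d\mathbb P_1)\ge\frac{\Delta^2}{8}.$$
Lemma 8 and (2) give $\Delta^2\ge c\,n^{-2}T^{-\gamma(p)}$. Since $n=1$ for $p\le4$ and $n\le C\log T$ otherwise, the lower bounds follow.

Claims 1 and 2 now follow from Theorems 2 and 1, respectively.

For claim 3, take $\ell=\lfloor\ell_*\rfloor$ and use the partial-history estimator $T^{-1}\sum_{t\le T-\ell}Z_t(\ell)$. By Lemma 5 and target contraction,
$$|\mathbb EZ_t(\ell)-\theta_{t+\ell}|=|(\nu_t-\mu_t)g_t(\ell)|\le2\alpha^\ell .$$
The bias is thus at most $2\alpha^\ell+\ell/T$, and the variance is at most $CL^\ell/T$. By (2), the risk is at most $CT^{-\beta}$. ∎

*Proof of Proposition 1.*

*1. Upper bounds.* The case $p=\infty$ is trivial, so let $p<\infty$. Take $u$ from Lemma 3(a) and write $u_t(z)-1=(z-1)a_t(z)$. Since $\mu_t-\pi_t$ is balanced, $\mu_tu_t(P_t)=\pi_t$. Therefore
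$$\pi_tr_t-\theta_t=(\mu_{t+1}-\mu_t)\,a_t(P_t)\,\tilde r_t .$$
By (1), the sequence $a_t(P_t)\tilde r_t$ has $\|\cdot\|_{(p)}$ norm at most $C_d$. Lemmas 1 and 2 give
$$|\bar\theta-\theta|\le C_dH_T(2/p)/T .$$

This is at most $C_dT^{-1/2}$ for $p\le4$, and at most $C_dT^{-2/p}$ for $p>4$. In the latter case,
$$\gamma(p)=4/p+\beta(1-4/p)>4/p .$$
Theorems 1 and 2 now give all the upper bounds.

*2. Lower bounds.* For $p\le4$, the pair used for Theorem 3 has $\bar\theta=\theta$, so its lower bound applies.

For $4<p\le\infty$, take $\delta=c_0T^{-1/p}$ and a constant observation. Let the states $S_t\in\{\pm1\}$ be independent of one another and of the actions, with means $(-1)^{t-1}\delta$. For $v\in\{0,1\}$, let the rewards be conditionally independent with
$$\Pr(Y_t=1\mid S_t,A_t)=\tfrac12\big[1+v\{\delta^2+(-1)^t\delta S_t\}\big].$$
The contraction coefficients are zero, and all changes are at most $2\delta$. Both experiments therefore belong to the class.

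In both experiments the rewards are independent fair coins, independent of the actions. But $\pi_t$ has mean $(-1)^t\delta$, so $\bar\theta=\tfrac12+v\delta^2$. The risk is thus at least $\delta^4/4$. ∎

*Proof of Proposition 2.* Fix the class parameters. For large $T$, the chosen $m$ and $\Gamma$ exceed those in Theorem 1. Hence $\mathcal Q$ contains the $T^{-1}$-annihilator of Lemma 3(b). Lemmas 4 and 7(a), with $\ell=0$ and $p\le4$, bound the risk by $e^{C(\log T)^{2/3}}/T$. Theorem 3 supplies the lower bound. ∎
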